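# A Short Proof of Strong Convergence of Hybrid Methods for Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many strict pseudocontractions on a closed convex subset of a real Hilbert space have a common fixed point that also solves a monotone equilibrium problem. Duan and Zhao proved, under the usual conditions on the bifunction and uniform bounds on the parameters, that their parallel hybrid algorithm converges strongly to the nearest such point. We give a short, self-contained proof under the same hypotheses. It applies two monotonicity inequalities, first at a common solution and then at a weak cluster point. The shrinking and cyclic versions follow in a few more lines.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $f:C\times C\to\mathbb R$, the solutions of the equilibrium problem form the set

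$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge 0\ \text{ for all } y\in C\}. \tag{1.1}$$

Following Browder and Petryshyn [1], we call $S:C\to C$ a $\kappa$-strict pseudocontraction, where $0\le\kappa<1$, when

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad \forall x,y\in C. \tag{1.2}$$

Its fixed point set is written $F(S)$.

Hybrid methods obtain strong convergence by projecting the starting point onto outer approximations of the solution set. They originate with Haugazeau [2] and were developed by Bauschke and Combettes [3], Nakajo and Takahashi [4], and Takahashi, Takeuchi, and Kubota [5]. Equilibrium problems were treated by Combettes and Hirstoaga [6] and Tada and Takahashi [7], and finite families of strict pseudocontractions by Acedo and Xu [8]. Duan and Zhao [9] combined the two problems; see [10, 11] for later variants.

The main result of [9] is restated as Theorem 3.1 below. Its original proof treats the weighted average of the pseudocontractions as a new operator and relies on a series of quoted results about such operators. The shortest alternative we know is to combine an abstract Haugazeau principle, such as [12, Proposition 2.1], with theorems on sequences, convex combinations, and compositions of mappings [13–15]. That route is brief to state, but the work then lies in the cited theorems.

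In this paper we prove Theorem 3.1 without any of those results. The main observation is that the resolvent displacement and all the fixed point residuals have nonnegative inner product with one and the same vector. They therefore cannot cancel, and the single estimate (3.4) controls them all. In addition, one weak cluster point is enough to finish the proof, so the solution set need not be studied in advance.

The ingredients have precedents, and our contribution is the shorter argument assembled from them. The projection argument in Step 2 is that of [2–4]. Estimates of the same shape as (3.4), for convex combinations and products of strongly quasi-nonexpansive mappings, appear in Cegielski and Zalas [16]. Step 3 uses the classical passage to the limit in a monotonicity inequality, with a test point supplied by the resolvent as in Minty's theory [17]; see [18] for the link with bifunctions.

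We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence.

## 2. Preliminaries

When a set $D\subset H$ has a unique point nearest to $x$, we denote that point by $P_Dx$. This is the case if $D$ is nonempty, closed, and convex, and then

$$\langle P_Dx-z,\ x-P_Dx\rangle\ge0,\quad\forall z\in D. \tag{2.1}$$

We use the following textbook facts about weak convergence. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, and weakly compact if bounded. The norm is weakly lower semicontinuous. Finally, $\langle a_n,b_n\rangle\to\langle a,b\rangle$ whenever $a_n\to a$ and $b_n\rightharpoonup b$.

The first of our two inequalities is a familiar restatement of (1.2).

**Lemma 2.1.** *If $S:C\to C$ is a $\kappa$-strict pseudocontraction and $B=I-S$, then*

$$(1-\kappa)\|Bx-By\|^2\le2\langle Bx-By,\ x-y\rangle,\quad\forall x,y\in C. \tag{2.2}$$

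*Proof.* Substitute $Sx-Sy=(x-y)-(Bx-By)$ in (1.2) and expand. □

The hypotheses on $f$ are the usual ones. For all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The next result, due to Blum and Oettli, is needed even to define the algorithms. It is quoted without proof in [9]. We include the classical argument only for completeness.

**Lemma 2.2** (see [19]). *Assume (A1)–(A4). For every $x\in H$ and $r>0$, some $u\in C$ satisfies*

$$f(u,y)+\frac1r\langle y-u,\ u-x\rangle\ge0,\quad\forall y\in C. \tag{2.3}$$

*Proof.* Put $h=\|\cdot-x\|^2/(2r)$ and $g(y,u)=f(y,u)+h(u)-h(y)$. Each set $K_y=\{u\in C:g(y,u)\le0\}$ is closed and convex. It is bounded, because the lower semicontinuous convex function $f(y,\cdot)$ has a continuous affine minorant.

Given $y_1,\dots,y_m\in C$, let $G$ be the matrix $(g(y_k,y_l))$. With $s,t$ ranging over probability vectors, von Neumann's minimax theorem and (A2) give

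$$\min_t\max_s s^{\top}Gt=\max_s\min_t s^{\top}Gt\le\max_s s^{\top}Gs\le0.$$

So $Gt\le0$ componentwise for some $t$, and by convexity $\sum_l t_ly_l$ belongs to every $K_{y_k}$. Weak compactness now yields $u\in\bigcap_{y\in C}K_y$. For $y\in C$, $0<\theta<1$, and $y_\theta=u+\theta(y-u)$, conditions (A1) and (A4) give

$$0\le\theta f(y_\theta,y)+(1-\theta)f(y_\theta,u)\le\theta f(y_\theta,y)+(1-\theta)\big(h(y_\theta)-h(u)\big).$$

Divide by $\theta$, let $\theta\downarrow0$, and use (A3). □

The second inequality is also standard (compare [6, 18]).

**Lemma 2.3.** *Assume (A1)–(A4). The point $u$ in (2.3) is unique; call it $T_rx$. Then $T_rp=p$ exactly when $p\in\mathrm{EP}(f)$, and*

$$\Big\langle\frac{x-T_rx}{r}-\frac{x'-T_sx'}{s},\ T_rx-T_sx'\Big\rangle\ge0,\quad\forall x,x'\in H,\ r,s>0. \tag{2.4}$$

*Proof.* Let $u$ and $u'$ solve (2.3) for $(x,r)$ and $(x',s)$, respectively. Take $y=u'$ in the first inequality and $y=u$ in the second, and add. By (A2),

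$$\Big\langle \frac{x-u}{r}-\frac{x'-u'}{s},\ u-u'\Big\rangle\ge0.$$

For $(x',s)=(x,r)$ this forces $u=u'$, and in general it is (2.4). For $u=x=p$, inequality (2.3) says precisely that $p\in\mathrm{EP}(f)$. □

## 3. Parallel Algorithm

We now prove the main theorem of Duan and Zhao with its original hypotheses.

**Theorem 3.1** ([9, Theorem 3.1]). *Let $f$ satisfy (A1)–(A4). For $1\le i\le N$, let $S_i:C\to C$ be a $\kappa_i$-strict pseudocontraction. Put $\kappa=\max_i\kappa_i$, and suppose that $F=\bigcap_{i=1}^NF(S_i)\cap\mathrm{EP}(f)$ is nonempty. Choose parameters such that, for some constants $a,b$,*

$$0\le\alpha_n\le a<1,\qquad\kappa\le\lambda_n\le b<1,\qquad r_n>0,\qquad\liminf_{n\to\infty}r_n>0, \tag{3.1}$$

*and weights with $\sum_{i=1}^N\eta_i^{(n)}=1$ for each $n$ and $\inf_n\eta_i^{(n)}>0$ for each $i$. Starting from $x_1\in C$, define*

$$
\begin{aligned}
u_n&=T_{r_n}x_n,\\
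v_n&=\lambda_nu_n+(1-\lambda_n)\sum_{i=1}^N\eta_i^{(n)}S_iu_n,\\
y_n&=\alpha_nx_n+(1-\alpha_n)v_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,\ x_1-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_1.
\end{aligned}\tag{3.2}
$$

*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_1$.*

*Proof.* Write $B_i=I-S_i$. Each $B_i$ satisfies (2.2) with the common constant $\kappa$. There are four steps.

*Step 1. Apply the two inequalities at a point $p\in F$.*

Suppose that $x_n\in C$ has been defined. Since $T_1p=p$, inequality (2.4) gives the first line of

$$
\begin{gathered}
0\le2\langle x_n-u_n,\ u_n-p\rangle,\\
\|u_n-v_n\|^2\le(1-\lambda_n)^2\sum_i\eta_i^{(n)}\|B_iu_n\|^2\le2\langle u_n-v_n,\ u_n-p\rangle.
\end{gathered}\tag{3.3}
$$

For the second line, note that $u_n-v_n=(1-\lambda_n)\sum_i\eta_i^{(n)}B_iu_n$. Use the convexity of $\|\cdot\|^2$, and then (2.2) with $B_ip=0$ and $1-\lambda_n\le1-\kappa$.

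On expanding squares, (3.3) gives $\|v_n-p\|\le\|u_n-p\|\le\|x_n-p\|$. Hence $\|y_n-p\|\le\|x_n-p\|$, that is, $F\subset C_n$. Adding the two lines of (3.3) gives the key estimate

$$
\begin{aligned}
\|u_n-v_n\|^2&\le(1-\lambda_n)^2\sum_i\eta_i^{(n)}\|B_iu_n\|^2\\
&\le2\langle x_n-v_n,\ u_n-p\rangle\le2\|x_n-v_n\|\,\|x_n-p\|.
\end{aligned}\tag{3.4}
$$

*Step 2. The sequence is well defined and its residuals tend to zero.*

The sets $C_n$ and $Q_n$ are cut from $C$ by continuous affine inequalities, so they are closed and convex. We have $F\subset C=Q_1$. If $F\subset Q_n$, then $F\subset C_n\cap Q_n$, so $x_{n+1}$ exists, and $C_n\cap Q_n\subset Q_{n+1}$ by (2.1). By induction, for every $n$,

$$F\subset Q_n,\qquad x_{n+1}\in Q_n,\qquad\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|. \tag{3.5}$$

The inequality defining $Q_n$ can be rewritten as

$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2,\quad\forall z\in Q_n. \tag{3.6}$$

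Taking $z=p$ shows that $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ then shows that $\|x_n-x_1\|$ is nondecreasing, with a finite limit $d$, and that $x_{n+1}-x_n\to0$. Therefore, by (3.5),

$$(1-a)\|x_n-v_n\|\le\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0.$$

So every member of (3.4) tends to zero. Since $\lambda_n\le b<1$ and the weights are bounded away from zero, we obtain

$$x_n-u_n=(x_n-v_n)-(u_n-v_n)\to0,\qquad B_iu_n\to0\quad(1\le i\le N). \tag{3.7}$$

*Step 3. Apply the two inequalities at a weak cluster point.*

Choose a subsequence $x_{n_j}\rightharpoonup w\in C$. Then $u_{n_j}\rightharpoonup w$ as well. By (2.2) and (2.4),

$$
\begin{gathered}
(1-\kappa)\|B_iu_n-B_iw\|^2\le2\langle B_iu_n-B_iw,\ u_n-w\rangle,\\
0\le\Big\langle\frac{x_n-u_n}{r_n}-(w-T_1w),\ u_n-T_1w\Big\rangle.
\end{gathered}\tag{3.8}
$$

Let $n=n_j\to\infty$, using (3.7) and $\liminf r_n>0$. The limiting inequalities are $(1-\kappa)\|B_iw\|^2\le0$ and $0\le-\|w-T_1w\|^2$. Hence $w\in F$.

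*Step 4. The whole sequence converges to $w$, and $w=P_Fx_1$.*

Weak lower semicontinuity gives $\|w-x_1\|\le d$. Since $F\subset Q_n$, inequality (3.6) yields

$$\limsup_{n\to\infty}\|p-x_n\|^2\le\|p-x_1\|^2-\|w-x_1\|^2,\quad\forall p\in F. \tag{3.9}$$

The choice $p=w$ gives $x_n\to w$. The left side of (3.9) therefore equals $\|p-w\|^2$, so $w$ is the unique point of $F$ nearest to $x_1$. □

The shrinking projection version needs no new estimate.

**Theorem 3.2** ([9, Theorem 3.2]). *Keep the hypotheses of Theorem 3.1 and the first three lines of (3.2). Replace the other three lines by $C_1=C$ and*

$$C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1. \tag{3.10}$$

*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_1$.*

*Proof.* By Step 1 and induction, each $C_n$ is closed, convex, and contains $F$. Define $Q_n$ as in (3.2). Since $x_n=P_{C_n}x_1$, inequality (2.1) gives $C_{n+1}\subset C_n\subset Q_n$. Thus (3.5) holds, and the preceding proof applies unchanged from that point on. □

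**Remark 3.3.** The proof of Theorem 3.1 in [9] also quotes the following results, which are replaced or made unnecessary here.

1. A convex combination of strict pseudocontractions is a strict pseudocontraction, its fixed points are the common fixed points when these exist, and a suitable relaxation of it is nonexpansive [9, Proposition 2.6(iv), (v) and Lemma 2.7]. Step 1 replaces all three facts. It also removes the need to extract convergent weights and form a limit operator.
2. Strict pseudocontractions are Lipschitz continuous [9, Proposition 2.6(i)]. We never need to estimate $S_ix_n$.
3. The mapping $I-S$ is demiclosed at zero [9, Proposition 2.6(ii)]. The first line of (3.8) proves what is needed. The second line replaces the separate argument along line segments in [9, (3.26)–(3.32)].
4. The solution sets are closed and convex, and a criterion involving all weak cluster points gives strong convergence [9, Proposition 2.6(iii), Lemma 2.9(iv), and Lemma 2.4]. Inequality (3.9) replaces these.

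## 4. Cyclic Algorithm

The cyclic algorithm uses one mapping at each iteration. Number the mappings $S_0,\dots,S_{N-1}$, and let $[n]$ be the remainder of $n$ modulo $N$. The only addition to the proof is the shift of indices used in [8, 9].

**Theorem 4.1** ([9, Theorem 4.1]). *Let $f$ satisfy (A1)–(A4). For $0\le i\le N-1$, let $S_i:C\to C$ be a $\kappa_i$-strict pseudocontraction. Suppose that $F=\bigcap_{i=0}^{N-1}F(S_i)\cap\mathrm{EP}(f)$ is nonempty and that (3.1) holds with $\kappa=\max_i\kappa_i$. Starting from $x_0\in C$, define*

$$
\begin{aligned}
u_n&=T_{r_n}x_n,\\
v_n&=\lambda_nu_n+(1-\lambda_n)S_{[n]}u_n,\\
y_n&=\alpha_nx_n+(1-\alpha_n)v_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,\ x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_0.
\end{aligned}\tag{4.1}
$$

*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_0$.*

*Proof.* This is (3.2) started at $x_0$, with $\eta_i^{(n)}=1$ for $i=[n]$ and $\eta_i^{(n)}=0$ otherwise. In Steps 1 and 2, the positive lower bound on the weights was used only for the last assertion of (3.7). Those steps therefore give boundedness and

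$$x_{n+1}-x_n\to0,\qquad x_n-u_n\to0,\qquad B_{[n]}u_n\to0. \tag{4.2}$$

Choose $x_{n_j}\rightharpoonup w\in C$ and fix $i$. Let $m_j\in\{n_j,\dots,n_j+N-1\}$ satisfy $[m_j]=i$. By (4.2), $u_{m_j}\rightharpoonup w$ and $B_iu_{m_j}\to0$. Passing to the limit in (3.8) along $m_j$ gives $B_iw=0$ and $T_1w=w$. As $i$ was arbitrary, $w\in F$, and Step 4 completes the proof. □

**Theorem 4.2** ([9, Theorem 4.2]). *Keep the hypotheses of Theorem 4.1 and the first three lines of (4.1). Replace the other three lines by $C_0=C$ and*

$$C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{4.3}$$

*Then $\{x_n\}$ is well defined and $x_n\to P_Fx_0$.*

*Proof.* The argument for Theorem 3.2 shows that the sequence is well defined and satisfies (3.5), with $Q_n$ as in (4.1). The proof of Theorem 4.1 uses the projection step only through (3.5), so it applies again. □
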